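# Optimal Approximation Ratios for Online Submodular Resource Allocation via Anchored Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents are repeatedly assigned to resources whose welfare is unknown, context-dependent, monotone and DR-submodular. Sessa, Bogunovic, Krause and Kamgarpour (2021) obtain from bandit feedback a fraction $\max\{1-c,\,1/(1+\kappa)\}$ of the best welfare in hindsight, where $c$ and $\kappa$ are the average and worst-case curvatures. We determine the optimal fraction for every pair $(c,\kappa)$. It is strictly larger than theirs whenever $0<c<\kappa$. Our algorithm lets the agents learn against random mixtures of their own proposals and one fixed allocation, and its additive error is $\tilde O(\sqrt T)$ for standard kernels. Exceeding our ratio by any constant takes exponentially many evaluations at feasible allocations. If agents may stay idle, the optimal ratio is $\max\{1-c/(e-1),\,1-\kappa/e\}$. We also determine the optimal ratios against the best context-dependent policy.

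## 1. Introduction

An operator who repositions shared vehicles every night learns about demand only through the plans that are carried out. If every truck must unload somewhere, the value of a partial plan is never seen. Sessa et al. (2021) model this as online resource allocation with unknown submodular welfare. Their main theorem shows that the algorithm D-SubUCB with the Total Welfare (TW) design reaches the ratio

$$\alpha_{\rm TW}(c,\kappa)=\max\{1-c,\ 1/(1+\kappa)\}.$$

Here $\kappa$ bounds the curvature of each round's welfare, and $c\le\kappa$ bounds the curvature of the welfare summed over time. The two can be far apart. One day on which one region saturates forces $\kappa=1$, but may hardly affect $c$.

We show that $\alpha_{\rm TW}$ is suboptimal whenever $0<c<\kappa$, and we find the optimal ratio. The main idea is that average curvature applies to every allocation that stays fixed over time. The earlier analysis applies it only to the optimum. We also apply it to an arbitrary fixed allocation, the *anchor*, which then serves as a substitute for the unavailable empty allocation.

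### 1.1. Related work

**Game design.** Vetta (2002) and Marden & Wierman (2013) give welfare guarantees for designed submodular games. Sessa et al. (2021) extend this approach to unknown welfare. We use their model, and their method of feeding upper confidence bounds to no-regret players.

**Curvature.** When the objective can be evaluated at infeasible points, the optimal offline ratio at curvature $c$ is $1-c/e$ (Sviridenko et al., 2017). With such access, Harvey et al. (2020) approach this ratio online for the average curvature, and Zhang et al. (2025) give a multi-agent algorithm. Our lower bound shows that $1-c/e$ is out of reach with feasible evaluations when $0<c<\kappa$.

**Feasible queries.** The closest recent work is Pedramfar & Aggarwal (2026). For a single curvature bound $\kappa$, they prove that the optimal ratio with feasible queries is $1/(1+\kappa)$ in general, and $1-\kappa/e$ if the origin is feasible. These are our ratios on the diagonal $c=\kappa$.

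Our rewards use exponential weights along a segment, as in non-oblivious search (Filmus & Ward, 2014; Zhang et al., 2022). They include an atom at the start of the segment, as in Pedramfar & Aggarwal. Our hard instances use the symmetry-gap method (Vondrák, 2013) and combine functions of the kinds behind the $1-1/e$ and $1/2$ barriers. The new ingredients are the anchor, the weights that exploit average curvature, and a hard instance that evolves over time.

**Submodular bandits.** Foster & Rakhlin (2021) obtain ratio $1/2$ at rate $\sqrt T$, and $1-1/e$ at rate $T^{2/3}$, for contextual bandits. In the adversarial setting, $1-1/e$ is known at rate $T^{2/3}$ for matroids (Wan & Zhang, 2026) and $\sqrt T$ for cardinality constraints (Nikolaou & Terzi, 2026). These $1-1/e$ results allow partial solutions to be played. Like Nikolaou & Terzi, Corollary 1(ii) pays for exploration with a small surplus in the ratio. We obtain that surplus by partial enumeration, as in Filmus & Ward (2014).

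### 1.2. Contributions

- We give an algorithm that raises the ratio of Sessa et al. (2021) in their model, without knowing the curvatures (Thm 1 and Corollary 1).
- We extend it to agents that may stay idle (Thm 2) and to the policy benchmark (Thm 3).
- We prove that all these ratios are optimal among algorithms making subexponentially many feasible evaluations (Thm 4).

The table compares our ratios with the best that the works above obtain from feasible evaluations. The ratios $\alpha^\star$ and $\alpha_0$ are given in Def 4.

| Benchmark | Idling | Earlier ratio | Optimal ratio | At $c=\frac12$, $\kappa=1$ |
|---|---|---|---|---|
| fixed allocation | no | $\max\{1-c,\frac1{1+\kappa}\}$ | $\alpha^\star$ | $0.500\to0.601$ |
| fixed allocation | yes | $\max\{1-c,1-\frac\kappa e\}$ | $\max\{1-\frac c{e-1},1-\frac\kappa e\}$ | $0.632\to0.709$ |
| policy | no | $\frac1{1+\kappa}$ | $\alpha_0$ | $0.500\to0.574$ |

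### 1.3. Notation

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Vectors are compared coordinate by coordinate. For an allocation $\mathbf x=(x^1,\dots,x^N)$ and $I\subseteq[N]$, the vector $\mathbf x_I$ keeps the blocks in $I$ and sets the others to zero. The vector $(x,\mathbf y^{-i})$ is $\mathbf y$ with block $i$ replaced by $x$. The unit mass at $s$ is $\delta_s$.

## 2. Problem formulation

There are $N$ agents, $R$ resources and a known horizon $T$. Agent $i$ has a decision set $\mathcal X^i\subset[0,x_{\max}]^R$, which need not contain $0$. The feasible allocations form $\mathcal X=\prod_i\mathcal X^i$.

In round $t$, an adversary picks a context $z_t\in\mathcal Z$ based on the earlier rounds. The learner plays $\mathbf x_t\in\mathcal X$. It then sees $z_t$ and, for each resource $r$, the welfare $\gamma^r(\mathbf x_t,z_t)$ plus conditionally $\sigma$-sub-Gaussian noise. The total welfare is $\gamma_t=\sum_r\gamma^r(\cdot,z_t)$.

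**Def 1 (DR-submodularity).** A function $f$ on a box is DR-submodular if, for every $\mathbf y\ge\mathbf 0$, the increment $f(\mathbf x+\mathbf y)-f(\mathbf x)$ is nonincreasing in $\mathbf x$.

Each $\gamma^r(\cdot,z)$ vanishes at $\mathbf 0$ and is monotone and DR-submodular on the box $[0,2x_{\max}]^{NR}$. On $\mathcal X\times\mathcal Z$, each $\gamma^r$ has norm at most $B$ in the RKHS of a kernel $k^r$. We scale so that the total welfare of a feasible allocation is at most $1$ and $k^r\le1$. The maximum information gain $g_T^r$ is the largest value of $\frac12\log\det(I+K)$ over kernel matrices $K$ of $T$ points.

**Def 2 (Curvature bound).** A pair $0\le c\le\kappa\le1$ is a curvature bound for $z_1,\dots,z_T$ if

$$\sum_t\nabla\gamma_t(2x_{\max}\mathbf 1)\ge(1-c)\sum_t\nabla\gamma_t(\mathbf 0),\qquad \nabla\gamma_t(2x_{\max}\mathbf 1)\ge(1-\kappa)\nabla\gamma_t(\mathbf 0)\quad\forall t.$$

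Derivatives are one-sided, and $0\cdot\infty=0$. The smallest such pair is $(c_{\rm avg},c_{\rm wc})$ of Sessa et al. (2021).

**Performance benchmark.** Let $\mathrm{OPT}=\max_{\mathbf x\in\mathcal X}\sum_t\gamma_t(\mathbf x)$, attained at $\mathbf x_\star$. For $|\mathcal X^i|=K$, D-SubUCB earns, with high probability, at least

$$\alpha_{\rm TW}\,\mathrm{OPT}-\tilde O\Big(N\sqrt T\Big[\sum_r g_T^r+\sqrt{\log K}\Big]\Big).\tag{1}$$

## 3. Proposed approach

Our algorithm, A-SubUCB (Anchored SubUCB), simulates several games among the agents. In each round, every game produces $N+1$ feasible candidates. One further learner, the *selector*, decides which candidate is played.

### 3.1. Anchored game dynamics

Fix any anchor $\mathbf u\in\mathcal X$. A *design* is a pair $(\tau,w)$, where $\tau\in[0,1]$ and $w$ is a measure on $[0,1]$ of total mass $|w|\in(0,1]$.

In the game with this design, each agent $i$ runs a no-regret algorithm that proposes $p_t^i\in\mathcal X^i$. For $s\in[0,1]$, let $I$ contain each agent independently with probability $s$, and define the random feasible allocation

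$$\mathbf Y_t(s)=(\mathbf p_t)_I+\mathbf u_{I^c}.$$

The game draws $s\sim w/|w|$ and then $\mathbf y_t\sim\mathbf Y_t(s)$. Its candidates and rewards are

$$\mathbf v_t^0\sim\mathbf Y_t(\tau),\qquad \mathbf v_t^i=(p_t^i,\mathbf y_t^{-i}),\qquad f_t^i(x)=U_t(x,\mathbf y_t^{-i})\qquad(i\in[N]),\tag{2}$$

where $U_t$ is the optimistic estimate defined below. The TW design is $(1,\delta_1)$.

### 3.2. RKHS regression and selection

Let $\mu_{t-1}^r$ and $\sigma_{t-1}^r$ be the mean and standard deviation of kernel ridge regression, with regularization $1$, on the first $t-1$ observations of $\gamma^r$. Put $\beta_t^r=B+\sigma\sqrt{2(g_t^r+\log(R/\delta))}$. Any nondecreasing upper bound may replace $g_t^r$ throughout. Define

$$U_t(\mathbf x)=\operatorname{clip}_{[0,1]}\sum_r(\mu_{t-1}^r+\beta_t^r\sigma_{t-1}^r)(\mathbf x,z_t),\qquad W_t(\mathbf x)=\min\Big\{1,\sum_r2\beta_t^r\sigma_{t-1}^r(\mathbf x,z_t)\Big\}.$$

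Given $\varepsilon\in(0,1]$ and $\rho\ge0$, the selector scores a candidate by

$$G_t(\mathbf x)=U_t(\mathbf x)+\frac N\varepsilon\big(W_t(\mathbf x)-\rho\big)_+.\tag{3}$$

The second term directs play to candidates at which the agents' rewards are still unreliable. The selector's actions are *labels*, each consisting of a game and an index in $\{0,\dots,N\}$.

**Algorithm 1 (A-SubUCB).** For $t=1,\dots,T$:

1. In every game, collect the proposals and draw the candidates (2).
2. Play the candidate $\mathbf x_t$ whose label the selector chooses.
3. Observe $z_t$ and the noisy welfare values.
4. Give the agents of every game their reward functions (2), and give the selector the scores (3) of all candidates.
5. Add the observation to the regression data.

Let $\mathbb E_t$ average over the draws in (2), with the past, $z_t$ and the proposals held fixed. Write $\bar f_t^i=\mathbb E_tf_t^i$.

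**Def 3 (Regrets).** For $i\in[N]$, let $R^i(T)$ be the largest value, over the games, of

$$\Big(\sup_{x\in\mathcal X^i}\sum_t\big[\bar f_t^i(x)-\bar f_t^i(p_t^i)\big]\Big)_+.$$

Let $\Omega$ be the largest value, over the labels, of $\sum_t\mathbb E_tG_t(\mathbf v_t)$, where $\mathbf v_t$ is the candidate with that label. The selector's regret is $R^0(T)=\min\{T,\Omega\}-\sum_tG_t(\mathbf x_t)$.

## 4. Design choices and guarantees

### 4.1. Anchored Welfare (AW) design

Put $\phi(s)=s-1+e^{-s}$. For $0\le c\le\kappa\le1$ and $\lambda\in[0,1]$, let

$$\xi=\frac{\lambda}{e-1}+(1-\lambda)\kappa,\qquad \zeta=\frac{\lambda ec}{e-1}+(1-\lambda)\kappa,\qquad S(s)=1-(1+c)s+c(1+\xi)\phi(s).$$

**Def 4 (Ratios).** Let $\tau_\lambda$ be the unique zero of $S$ in $[0,1]$. Set

$$\alpha_\lambda(c,\kappa)=\tau_\lambda-\zeta\,\phi(\tau_\lambda),\qquad \alpha^\star(c,\kappa)=\max_{\lambda\in[0,1]}\alpha_\lambda(c,\kappa).$$

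Lemma 2 shows that these are well defined and that, for $0<c<\kappa$,

$$\alpha_1\ge\frac{1-c^2/(e-1)}{1+c}>1-c,\qquad \alpha_0\ge\frac{1-(\kappa-c)/e}{1+c}>\frac1{1+\kappa}.\tag{4}$$

Thus both terms of $\alpha_{\rm TW}$ are strictly improved. For $c=\kappa$, we have $\alpha^\star=\alpha_{\rm TW}=1/(1+c)$.

The AW design with parameters $(c,\kappa,\lambda)$ takes $\tau=\tau_\lambda$ and

$$w(ds)=e^{s-\tau}\mathbb 1_{[0,\tau]}(s)\,ds+\phi(\tau)\Big[\lambda\frac{e^s}{e-1}\,ds+(1-\lambda)(1-\kappa)\,\delta_0(ds)\Big].\tag{5}$$

Its mass is at most $1-e^{-\tau}+\phi(\tau)=\tau\le1$. A-SubUCB runs the TW game and one AW game for every triple $(c,\kappa,\lambda)\in[0,1]^3$ of multiples of $1/\lceil\sqrt T\rceil$ with $c\le\kappa$. This makes $O(T^{3/2})$ games.

**Thm 1.** *In the setup of Section 2, with probability at least $1-\delta$, A-SubUCB satisfies, for every curvature bound $(c,\kappa)$ of the realized contexts,*

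$$\sum_{t=1}^T\gamma_t(\mathbf x_t)\ge\max\Big\{\alpha_{\rm TW}(c,\kappa),\ \frac{\alpha^\star(c,\kappa)}{1+\varepsilon}\Big\}\,\mathrm{OPT}-\mathrm{Err}(T).$$

*Here, with an absolute constant $C$,*

$$\mathrm{Err}(T)=N\rho T+\sum_{t=1}^T\Big[W_t(\mathbf x_t)+\frac N\varepsilon\big(W_t(\mathbf x_t)-\rho\big)_+\Big]+\sum_{i=0}^NR^i(T)+C\sqrt T.$$

For finite decision sets, the error can be made explicit and the factor $1+\varepsilon$ can be removed. A *pinned copy* of a game replaces one agent's decision set, and its anchor action, by a single one of its actions.

**Corollary 1.** *Let $|\mathcal X^i|\le K$, and let all learners use multiplicative weights (MWU), tuned as in Appendix A.5. Put $\Gamma=4\sum_r\beta_T^r\sqrt{g_T^r}$ and $\rho=\Gamma/(2\sqrt{\varepsilon T})$.*

*(i) With probability at least $1-3\delta$, the bound of Thm 1 holds with*

$$\mathrm{Err}(T)=O\Big(N\sqrt{T/\varepsilon}\,\Big[\sum_r\beta_T^r\sqrt{g_T^r}+\sqrt{\log(2NKT/\delta)}\Big]\Big).$$

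*(ii) If all pinned copies of the AW games are run as well, then (i) holds with the ratio $\alpha^\star(c,\kappa)$ itself, for every curvature bound with $c\ge eN\varepsilon$.*

*Both versions use a number of kernel evaluations polynomial in $N,K,R,T$.*

For fixed $\varepsilon$, the error has the same order as in (1), up to logarithms. The exact ratio, obtained with $\varepsilon=c/(eN)$, costs a further factor $O(\sqrt{N/c})$.

### 4.2. Agents that may stay idle

If $\mathbf 0\in\mathcal X$, we take $\mathbf u=\mathbf 0$ and use (5) with $\tau=1$.

**Thm 2.** *With these choices, Thm 1 and Corollary 1 hold with $\alpha^\star$ replaced by*

$$\alpha^\circ(c,\kappa)=\max\Big\{1-\frac c{e-1},\ 1-\frac\kappa e\Big\}.$$

This exceeds both $1-c$ and $1-\kappa/e$ when $0<c<(1-1/e)\kappa$. The proofs for this section are in Appendix A.

## 5. Stronger benchmark: Competing with policies

Suppose that $z_t$ is shown before the allocation is chosen. The benchmark is then

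$$\mathrm{OPT}_{\rm pol}=\max_{\boldsymbol\pi:\mathcal Z\to\mathcal X}\sum_t\gamma_t(\boldsymbol\pi(z_t)).$$

An agent's contextual regret is defined as in Def 3, with $x$ replaced by $\pi(z_t)$ and the supremum taken over $\pi:\mathcal Z\to\mathcal X^i$.

For this benchmark Sessa et al. (2021) obtain only $1/(1+\kappa)$, because the comparator changes over time. The anchor is still fixed, so average curvature continues to help.

**Thm 3.** *Thm 1 holds for $\mathrm{OPT}_{\rm pol}$, with the agents' contextual regrets and the ratio $\max\{\frac1{1+\kappa},\frac{\alpha_0(c,\kappa)}{1+\varepsilon}\}$. In the setting of Section 4.2, $\alpha_0$ can be replaced by $1-\kappa/e$.*

If only $J$ distinct contexts occur, one copy of MWU per context gives contextual regret $\tilde O(J\sqrt T)$.

## 6. Lower bounds: The ratios are optimal

Call an algorithm *black-box* if it accesses the functions $\gamma^r$ and the kernels $k^r$ only by evaluating them at points of $\mathcal X\times\mathcal Z$. Each play counts as an evaluation. The algorithm may be randomized, use unlimited computation, know $c$ and $\kappa$, and see $z_t$ before acting. Both D-SubUCB and A-SubUCB are black-box.

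**Thm 4.** *Fix $0<c\le\kappa\le1$, $\eta\in(0,1)$, and one entry $\alpha$ of the following table.*

| Decision sets | $\mathrm{OPT}$ | $\mathrm{OPT}_{\rm pol}$ |
|---|---|---|
| $\mathcal X^i=\{\mathbf e_1,\dots,\mathbf e_R\}$ | $\alpha^\star(c,\kappa)$ | $\alpha_0(c,\kappa)$ |
| $\mathcal X^i=\{0,\mathbf e_1,\dots,\mathbf e_R\}$ | $\alpha^\circ(c,\kappa)$ | $1-\kappa/e$ |

*There are integers $R$ and $J$, depending only on $c$, $\eta$ and the column, with the following property. Let $N\ge1$, let $T$ be a multiple of $J$, and consider a black-box algorithm making at most $Q$ evaluations. Then there is a noiseless instance with these decision sets such that:*

1. *the contexts are fixed in advance, take $J$ values, and have curvature bound $(c,\kappa)$;*
2. *$B\le1$, $g_t^r\le\frac12\log(1+t)$, and the benchmark is at least $T/2$;*
3. *with probability at least $1-2Qe^{-c^2\eta^2N/8}$, the algorithm earns at most $\alpha+\eta$ times the benchmark.*

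On these instances, with $T$ of order $N^3$ and $\varepsilon$ fixed, A-SubUCB makes polynomially many evaluations and has error $o(T)$. The upper and lower bounds therefore match. Thm 4 is a worst-case bound on evaluations, and does not exclude better ratios for particular explicit kernels.

## 7. Conclusion

We have determined how the optimal ratio for online submodular resource allocation depends on the average and worst-case curvatures. For positive curvature, the guarantee of Sessa et al. (2021) is optimal exactly when the two coincide. In every other case, mixing the agents' proposals with a fixed anchor gives a strictly better ratio. We do not know whether the additive error or the number of simulated games is optimal.

# Supplementary Material

## A. Supplementary material for Section 4

### A.1. Confidence bounds

The following facts are standard. Part (i) is due to Abbasi-Yadkori (2013), and is Lemma 1 of Sessa et al. (2021) with a union bound over resources. Part (ii) is from Srinivas et al. (2010).

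**Lemma 1.** *(i) With probability at least $1-\delta$, we have $|\mu_{t-1}^r-\gamma^r|\le\beta_t^r\sigma_{t-1}^r$ on $\mathcal X\times\mathcal Z$ for all $r,t$. (ii) For every $r$, $\sum_t\sigma_{t-1}^r(\mathbf x_t,z_t)^2\le4g_T^r$.*

On the event in (i),

$$\gamma_t\le U_t\le\gamma_t+W_t\quad\text{on }\mathcal X,\text{ for all }t.\tag{6}$$

### A.2. Properties of the ratios and curvatures

Direct expansion gives

$$D:=(1+c)\zeta-c(1+\xi)=\lambda\frac{ec^2}{e-1}+(1-\lambda)(\kappa-c)\ge0.\tag{7}$$

**Lemma 2.** *We have $S'\le-1/e$ on $[0,1]$, and $S$ has a unique zero $\tau_\lambda$ there, with $\tau_\lambda\ge0.6$. Both $\tau_\lambda$ and $\alpha_\lambda$ are Lipschitz in $(c,\kappa,\lambda)$ with an absolute constant. Moreover,*

$$\alpha_\lambda=\frac{1-D\,\phi(\tau_\lambda)}{1+c},\tag{8}$$

*and (4) holds.*

*Proof.* Since $c\xi\le1$,

$$S'(s)=-1-ce^{-s}+c\xi(1-e^{-s})\le-1/e.$$

Also $S(1)=c\,((1+\xi)/e-1)\le0$. From $\xi\ge c/2$ and $\phi(0.6)>0.14$ we get $S(0.6)\ge0.4-0.46c+0.07c^2>0$. This locates the zero.

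The derivatives of $S$ in $c,\kappa,\lambda$ are bounded. Together with $S'\le-1/e$, this gives the Lipschitz claims.

Substituting $(1+c)\tau_\lambda=1+c(1+\xi)\phi(\tau_\lambda)$ into Def 4 gives (8). The weak inequalities in (4) follow from $\phi\le1/e$ on $[0,1]$. The strict ones follow from

$$1-c=\frac{1-c^2}{1+c},\qquad\frac1{1+\kappa}=\frac{1-(\kappa-c)/(1+\kappa)}{1+c}.\qquad\square$$

**Lemma 3.** *Let $(c,\kappa)$ be a curvature bound, and put $\ell_t(\mathbf y)=\langle\nabla\gamma_t(2x_{\max}\mathbf 1),\mathbf y\rangle$. Whenever $\mathbf x$, $\mathbf y$ and $\mathbf x+\mathbf y$ lie in the box:*

1. *$\gamma_t(\mathbf x+\mathbf y)-\gamma_t(\mathbf x)\ge\ell_t(\mathbf y)\ge0$;*
2. *$\ell_t(\mathbf y)\ge(1-\kappa)\gamma_t(\mathbf y)$;*
3. *$\sum_t\ell_t(\mathbf y)\ge(1-c)\sum_t\gamma_t(\mathbf y)$.*

*Proof.* A monotone DR-submodular function is concave in each coordinate. Its difference quotients in that coordinate lie between the partial derivatives at the top corner and at $\mathbf 0$. Raising one coordinate at a time gives claim 1, as well as $\gamma_t(\mathbf y)\le\langle\nabla\gamma_t(\mathbf 0),\mathbf y\rangle$. Claims 2 and 3 now follow from Def 2. $\square$

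### A.3. The welfare of an anchored game

Fix contexts with curvature bound $(c,\kappa)$, proposals $\mathbf p_t\in\mathcal X$ and comparators $\mathbf o_t\in\mathcal X$. In this subsection, expectations are only over the random set $I$ in $\mathbf Y_t=\mathbf Y_t(s)$. Define

$$O=\sum_t\gamma_t(\mathbf o_t),\qquad h(s)=\sum_t\mathbb E\,\gamma_t(\mathbf Y_t),\qquad \Delta(s)=\sum_{t,i}\mathbb E\big[\gamma_t(o_t^i,\mathbf Y_t^{-i})-\gamma_t(p_t^i,\mathbf Y_t^{-i})\big].$$

**Lemma 4.** *(i) Let $\tau\in[0.6,1]$ and $\lambda\in[0,1]$, and let $w$ be given by (5). If $\lambda>0$, assume that $\mathbf o_t$ does not depend on $t$. Then there is $L\ge0$, equal to $0$ if $\mathbf u=\mathbf 0$, such that*

$$h(\tau)\ge\big(\tau-\zeta\phi(\tau)\big)O+L\,S(\tau)-\int\Delta\,dw.$$

*(ii) We have $h(1)\ge O/(1+\kappa)-\Delta(1)_+$. If $\mathbf o_t$ does not depend on $t$, then also $h(1)\ge(1-c)O-\Delta(1)_+$.*

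Part (ii) is the argument of Sessa et al. (2021), included for completeness.

*Proof.* Introduce

$$V(s)=\sum_t\mathbb E\,\gamma_t(\mathbf u_{I^c}),\qquad \Psi(s)=\sum_t\mathbb E\,\gamma_t\big(\mathbf o_t+(\mathbf p_t)_I\big),$$

$$m(s)=\sum_{t,i}\mathbb E\big[\gamma_t(p_t^i,\mathbf Y_t^{-i})-\gamma_t(0,\mathbf Y_t^{-i})\big].$$

Put $M=h-V$ and $\theta=\Psi(1)-O$. Then $M(0)=0$ and $M(1)=h(1)$.

For any set function $f$, the polynomial $s\mapsto\mathbb Ef(I)$ has derivative $\sum_i\mathbb E[f(I\cup\{i\})-f(I\setminus\{i\})]$. Differentiating again shows that it is concave when $f$ is submodular. Hence $V$ and $\Psi$ are concave. In particular, $\Psi(s)\ge O+\theta s$.

*Step 1: a differential inequality.* The derivative formula gives

$$h'(s)=m(s)-\sum_{t,i}\mathbb E\big[\gamma_t(u^i,\mathbf Y_t^{-i})-\gamma_t(0,\mathbf Y_t^{-i})\big].$$

Since $\mathbf Y_t\ge\mathbf u_{I^c}$, DR-submodularity bounds the subtracted sum by $-V'(s)$. Thus $M'\ge m$.

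Next, adding the blocks of $\mathbf o_t$ one at a time gives

$$\gamma_t(\mathbf o_t+\mathbf Y_t)-\gamma_t(\mathbf Y_t)\le\sum_i\big[\gamma_t(o_t^i,\mathbf Y_t^{-i})-\gamma_t(0,\mathbf Y_t^{-i})\big].$$

By linearity of expectation, we may use the same set $I$ for all $t$. The vector $\mathbf u_{I^c}$ is then independent of $t$, so claims 1 and 3 of Lemma 3 apply to it. They give

$$\sum_t\mathbb E\,\gamma_t(\mathbf o_t+\mathbf Y_t)\ge\Psi(s)+(1-c)V(s).$$

Combining the last two displays,

$$m(s)+\Delta(s)\ge\Psi(s)+(1-c)V(s)-h(s)\ge O+\theta s-cV(s)-M(s).\tag{9}$$

Write $E=cV+\Delta$. Then $M'+M\ge O+\theta s-E$. Multiplying by $e^s$ and integrating yields, for every $x\in[0,1]$,

$$M(x)\ge(1-e^{-x})O+\phi(x)\,\theta-\int_0^xe^{s-x}E(s)\,ds.\tag{10}$$

*Step 2: two lower bounds on $\theta$.* Apply claim 1 of Lemma 3, then claim 2 to each block of $\mathbf p_t$, and then DR-submodularity:

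$$\theta\ge\sum_t\ell_t(\mathbf p_t)\ge(1-\kappa)\sum_{t,i}\gamma_t(p_t^i,\mathbf 0^{-i})\ge(1-\kappa)\,m(0).$$

By (9) at $s=0$,

$$\theta\ge(1-\kappa)\big(O-E(0)\big).\tag{11}$$

If $\mathbf o_t$ is constant, claims 1 and 3 give $\Psi(1)\ge h(1)+(1-c)O$, that is, $\theta\ge M(1)-cO$. Insert (10) with $x=1$ and solve for $\theta$, using $\phi(1)=1/e$:

$$\theta\ge\Big(1-\frac{ec}{e-1}\Big)O-\int_0^1\frac{e^s}{e-1}E(s)\,ds.\tag{12}$$

Add $1-\lambda$ times (11) to $\lambda$ times (12), and substitute into (10) with $x=\tau$. By the definitions of $\zeta$ and $w$,

$$h(\tau)\ge\big(\tau-\zeta\phi(\tau)\big)O+V(\tau)-c\int V\,dw-\int\Delta\,dw.\tag{13}$$

*Step 3: the anchor terms.* Put $L=V(\tau)/(1-\tau)$ if $\tau<1$, and $L=-V'(1)$ if $\tau=1$. The function $V$ is nonnegative and concave, with $V(1)=0$. So $L\ge0$ and $d:=V'(\tau)+L\ge0$. The tangent at $\tau$ gives

$$V(s)\le L(1-s)+d\,(s-\tau).$$

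The first and third parts of $w$ are supported in $[0,\tau]$. The second has mean $1/(e-1)<0.6\le\tau$. Hence $\int(s-\tau)\,dw\le0$. Also,

$$\int(1-s)\,dw=\tau-2\phi(\tau)+\phi(\tau)(1-\xi)=\tau-(1+\xi)\phi(\tau).$$

It follows that

$$V(\tau)-c\int V\,dw\ge L\big[1-\tau-c\tau+c(1+\xi)\phi(\tau)\big]=L\,S(\tau).$$

With (13), this proves (i).

For (ii), submodularity gives $m(1)\le h(1)$. So (9) implies $h(1)+\Delta(1)\ge\Psi(1)-h(1)$. By Lemma 3, the right side is at least $O-\kappa h(1)$. For a constant comparator it is also at least $(1-c)O$. $\square$

### A.4. Proof of Thm 1 and Thm 2

Fix a run on which (6) holds, and a curvature bound $(c,\kappa)$. The rest of the argument is deterministic. Take $\mathbf o_t=\mathbf x_\star$ and write $\mathcal R=\sum_{i=1}^NR^i(T)$.

In any game, (6) gives

$$\mathbb E_t\big[\gamma_t(o_t^i,\mathbf y_t^{-i})-\gamma_t(\mathbf v_t^i)\big]\le\bar f_t^i(o_t^i)-\bar f_t^i(p_t^i)+\mathbb E_tW_t(\mathbf v_t^i).$$

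Summed over $t$ and $i$, the left side equals $|w|^{-1}\int\Delta\,dw$. Since $|w|\le1$,

$$\Big(\int\Delta\,dw\Big)_+\le\mathcal R+\sum_{i=1}^N\sum_t\mathbb E_tW_t(\mathbf v_t^i)\le\mathcal R+N\rho T+\varepsilon\Omega.\tag{14}$$

The last step uses $W_t\le\rho+\frac\varepsilon NG_t$, which follows from (3).

*The AW games.* Choose $\lambda$ with $\alpha_\lambda=\alpha^\star$, and round $c,\kappa,\lambda$ up to the grid. The rounded pair is still a curvature bound. By Lemma 2, the ratio of the rounded triple is at least $\alpha^\star-C/\sqrt T$.

In the corresponding game, $S(\tau)=0$. Also $\Omega\ge\sum_t\mathbb E_tG_t(\mathbf v_t^0)\ge h(\tau)$. Lemma 4(i), (14) and $\mathrm{OPT}\le T$ therefore give

$$(1+\varepsilon)\,\Omega\ge\alpha^\star\,\mathrm{OPT}-\mathcal R-N\rho T-C\sqrt T.\tag{15}$$

*The TW game.* Here every candidate equals $\mathbf p_t$. Since $\varepsilon\le1$, we have $G_t\ge\gamma_t+N(W_t-\rho)$. Lemma 4(ii) and the first inequality in (14) give

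$$\Omega\ge h(1)+N\sum_tW_t(\mathbf p_t)-N\rho T\ge\alpha_{\rm TW}\,\mathrm{OPT}-\mathcal R-N\rho T.\tag{16}$$

*The selector.* The lower bounds on $\Omega$ from (15) and (16) are at most $T$, so they also hold for $\min\{T,\Omega\}$. By (3), (6) and Def 3,

$$\sum_t\gamma_t(\mathbf x_t)\ge\min\{T,\Omega\}-R^0(T)-\sum_t\Big[W_t(\mathbf x_t)+\frac N\varepsilon\big(W_t(\mathbf x_t)-\rho\big)_+\Big].$$

This proves Thm 1.

For Thm 2, apply Lemma 4(i) with $\tau=1$ and $L=0$. The coefficient of $O$ is $1-\zeta/e$. It is Lipschitz in the parameters, and equals $1-\kappa/e$ at $\lambda=0$ and $1-c/(e-1)$ at $\lambda=1$. So (15) holds with $\alpha^\circ$ in place of $\alpha^\star$, and the remaining steps are the same. The next subsection proves the corollary for both ratios. $\square$

### A.5. Proof of Corollary 1

*Confidence terms.* Lemma 1(ii) and Minkowski's inequality give $\sum_tW_t(\mathbf x_t)^2\le\Gamma^2$. Since $(W-\rho)_+\le W^2/(4\rho)$, the first two terms of $\mathrm{Err}(T)$ sum to at most

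$$N\rho T+\Gamma\sqrt T+\frac{N\Gamma^2}{4\varepsilon\rho}\le2N\Gamma\sqrt{T/\varepsilon}.$$

*Agents.* Fix a game, an agent $i$ and an action $x$, and let $P_t$ be the agent's mixed strategy. With the usual learning rate, MWU guarantees

$$\sum_t\big[f_t^i(x)-\langle P_t,f_t^i\rangle\big]\le\sqrt{2T\log K}$$

(Cesa-Bianchi & Lugosi, 2006). Given the past and $z_t$, the function $f_t^i$ is independent of $p_t^i$. Hence the terms

$$\big[\bar f_t^i(x)-\bar f_t^i(p_t^i)\big]-\big[f_t^i(x)-\langle P_t,f_t^i\rangle\big]$$

are martingale differences bounded by $2$. Apply Azuma's inequality and a union bound over games, agents and actions. With probability at least $1-\delta$, every agent has $R^i(T)=O(\sqrt{T\log(2NKT/\delta)})$.

*Selector.* The scores lie in $[0,\bar G]$, where $\bar G=1+N/\varepsilon$. Let $n_0$ be the number of labels, and put

$$\Lambda=\log\frac{n_0+1}{\delta},\qquad q=\sqrt{\bar G\Lambda/T}.$$

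The selector uses learning rate $q/\bar G$. We claim that $R^0(T)\le6\sqrt{\bar GT\Lambda}$ with probability at least $1-\delta$. Since $R^0(T)\le T$, we may assume $q\le1$.

Let $\hat G_t$ be the average score in round $t$ under the selector's mixed strategy. The logarithm of the total weight grows by at most $(e^q-1)\hat G_t/\bar G$ in that round. Comparing the total weight with that of one label gives

$$\sum_t\hat G_t\ge(1-q)\sum_tG_t(\mathbf v_t)-\bar G\Lambda/q.\tag{17}$$

For adapted $X_t\in[0,\bar G]$ with conditional means $\bar X_t$, the process $\exp\big(\sum_t[(1-e^{-q})\bar X_t-qX_t]/\bar G\big)$ is a supermartingale. So, with probability at least $1-e^{-\Lambda}$,

$$\sum_tX_t\ge(1-q)\sum_t\bar X_t-\bar G\Lambda/q.\tag{18}$$

Apply (18) to $G_t(\mathbf v_t)$ for every label. Apply it also to $G_t(\mathbf x_t)$, whose mean given the past, $z_t$ and the candidates is $\hat G_t$. Chaining these bounds with (17) gives, with probability at least $1-\delta$,

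$$\sum_tG_t(\mathbf x_t)\ge(1-q)^3\,\Omega-3\bar G\Lambda/q\ge\min\{T,\Omega\}-3qT-3\bar G\Lambda/q.$$

This proves the claim and part (i).

*Pinned games.* These multiply the number of games by at most $1+NK$, so the error bound keeps its order. By submodularity, some agent $j$ satisfies

$$P:=\sum_t\gamma_t(x_\star^j,\mathbf 0^{-j})\ge\mathrm{OPT}/N.$$

Pin $j$ to $x_\star^j$, and consider the residual welfare $\gamma_t(x_\star^j,\cdot)-\gamma_t(x_\star^j,\mathbf 0^{-j})$ of the other agents. It is normalized, monotone and DR-submodular. Its derivatives at zero are no larger than those of $\gamma_t$, and its derivatives at the top corner are no smaller. So it has the same curvature bounds.

Applying Lemma 4(i) to the residual welfare replaces $\alpha^\star\mathrm{OPT}$ in (15) by

$$P+\alpha^\star(\mathrm{OPT}-P)\ge\Big(\alpha^\star+\frac{1-\alpha^\star}N\Big)\mathrm{OPT}.$$

By (8), $1-\alpha^\star\ge c/(1+c)\ge c/e\ge N\varepsilon$. The right side is therefore at least $(1+\varepsilon)\alpha^\star\mathrm{OPT}$, which proves (ii). The same argument applies to $\alpha^\circ$, since $1-\alpha^\circ\ge c/e$. $\square$

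## B. Supplementary material for Section 5

*Proof of Thm 3.* Let $\boldsymbol\pi_\star$ be an optimal policy, and repeat Appendix A.4 with $\mathbf o_t=\boldsymbol\pi_\star(z_t)$. Inequality (14) holds with the contextual regrets.

Lemma 4(i) permits varying comparators when $\lambda=0$, and this value lies on the grid. So (15) holds with $\alpha_0$, or with $1-\kappa/e$ in the setting of Section 4.2. The first claim of Lemma 4(ii) gives (16) with $1/(1+\kappa)$. The selector step is unchanged. $\square$

## C. Supplementary material for Section 6

We first find a profile that makes Lemma 4 tight. We then realize it by a DR-submodular function of three variables. Finally, we assign the three roles to actions in a hidden way that changes over time.

### C.1. The extremal profile

Let $\nu_\lambda(L)=1-\zeta+c\xi L$. Then $\nu_\lambda=\lambda\nu_1+(1-\lambda)\nu_0$, where

$$\nu_0(L)=1-\kappa+c\kappa L,\qquad \nu_1(L)=1-\frac{ec}{e-1}+\frac{cL}{e-1}.$$

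For numbers $L$ and $\nu$, put

$$A=1-cL-\nu,\qquad H(s)=\nu s+L(1-s)+A(1-e^{-s}).$$

**Lemma 5.** *For each entry $\alpha$ of the table in Thm 4, there are $L\in[0,1]$ and $\nu\ge\nu_0(L)$ such that $A\ge0$ and $\max_{[0,1]}H\le\alpha$. In the $\mathrm{OPT}$ column, also $\nu\ge\nu_1(L)$. In the row that allows idling, $L=0$.*

*Proof.* With idling, take $L=0$. Choose $\nu=\max\{\nu_0(0),\nu_1(0)\}$ for $\mathrm{OPT}$, and $\nu=\nu_0(0)$ for $\mathrm{OPT}_{\rm pol}$. Then $\nu\in[0,1]$, the function $H$ is increasing, and $H(1)=1-(1-\nu)/e=\alpha$.

Without idling, substituting $\nu=\nu_\lambda(L)$ gives

$$H(s)=s-\zeta\phi(s)+L\,S(s).$$

We make $H'(\tau_\lambda)=0$ by choosing

$$L=L_\lambda:=\frac{1-\zeta\phi'(\tau_\lambda)}{-S'(\tau_\lambda)}.$$

The numerator is nonnegative, since $\zeta\le e/(e-1)$ and $\phi'\le1-1/e$. The denominator is positive by Lemma 2, and by (7) it equals $(1+c)(1-\zeta\phi'(\tau_\lambda))+D\phi'(\tau_\lambda)$. Hence $0\le L_\lambda\le1/(1+c)$, and

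$$A=\zeta-c(1+\xi)L_\lambda\ge D/(1+c)\ge0.$$

So $H$ is concave, and $\max H=H(\tau_\lambda)=\alpha_\lambda$.

For $\mathrm{OPT}_{\rm pol}$, take $\lambda=0$. For $\mathrm{OPT}$, consider the continuous function $\lambda\mapsto\nu_1(L_\lambda)-\nu_0(L_\lambda)$. Take $\lambda=0$ if it is nonpositive at $0$. Failing that, take $\lambda=1$ if it is nonnegative at $1$. Otherwise take one of its zeros. In each case $\nu=\max\{\nu_0(L),\nu_1(L)\}$ and $\max H=\alpha_\lambda\le\alpha^\star$. $\square$

### C.2. A welfare function with three types

Take $L,\nu,A$ from Lemma 5. Put $\theta=\nu-cL$ and $a_0=c\eta/2<1/2$. Then

$$\theta\ge(1-\kappa)(1-cL)\ge0,\qquad\theta+A+2cL=1.$$

Let $\psi(a)=e^{-a}$ and $\omega(a)=a-a^2$ on $[0,a_0]$, and continue both functions along their tangents at $a_0$. For $a,b,u\ge0$, define

$$F_1(a,b)=1-e^{-1}\psi(a)-\psi(a)_+\,(e^{-b}-e^{-1})_+,$$

$$F_2(a,b,u)=\omega(a)+1-(1-a)_+\,(1-b-u)_+,$$

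$$F=\theta(a+b)+(1-c)Lu+A\,F_1+cL\,F_2.$$

The *initial slope* of a variable is the partial derivative at the origin. Its *drop* is the initial slope minus the infimum of that partial derivative.

**Lemma 6.** *The function $F$ is monotone and DR-submodular, with $F(0,0,0)=0$ and $F(1,0,0)\ge1-a_0$. Moreover:*

1. *The initial slopes of $a,b,u$ are $1$, $1-cL$ and $L$.*
2. *Their drops are at most $\kappa+a_0$, $\kappa(1-cL)$ and $cL$. If $\nu\ge\nu_1(L)$, the drop of $a$ is at most $c+a_0$.*
3. *If $a\le a_0$ and $a+b+u=1$, then $F(a,b,u)=H(a+b)$. When $L=0$, this also holds for $a\le a_0$ and $a+b+u\le1$.*

*Proof.* The functions $-\psi$ and $\omega$ are concave and increasing. Each product of positive parts in $F_1$ and $F_2$ has two nonnegative, nonincreasing, convex factors. One depends on $a$, and the other on $b$ or $b+u$. The negative of such a product has nonnegative increments that are nonincreasing in all variables. So $F$ is monotone and DR-submodular, and it vanishes at the origin.

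We have $F_1(1,0)=1-a_0e^{-a_0}\ge1-a_0$ and $F_2(1,0,0)\ge2-2a_0$. This gives $F(1,0,0)\ge1-a_0$.

The initial slopes of $F_1$ are $(1,1,0)$, and those of $F_2$ are $(2,1,1)$. This gives claim 1.

For claim 2, discard the contributions of the two products. The slopes of $b$ and $u$ are always at least $\theta$ and $(1-c)L$. The slope of $a$ is always at least

$$\theta+Ae^{-1-a_0}+cL(1-2a_0)\ge\nu+A/e-a_0.$$

Now $\nu+A/e\ge\nu\ge1-\kappa$. The inequality $\nu+A/e\ge1-c$ is equivalent to $\nu\ge\nu_1(L)$.

For claim 3, let $s=a+b\le1$ and $a\le a_0$. Then $F_1=1-e^{-s}$, which settles the case $L=0$. If $u=1-s$, then also $F_2=a-a^2+1-(1-a)a=1$. Hence

$$F=\theta s+(1-c)L(1-s)+A(1-e^{-s})+cL=H(s).\qquad\square$$

### C.3. Proof of Thm 4

*The random instance.* Put $J=\lceil2/(c\eta)\rceil$ and $n=\lceil2/a_0\rceil$. Divide the rounds into $J$ consecutive phases of equal length. Let $\mathcal Z=[J]\times\{0,1\}^N$. The context in phase $j$ is $(j,y_j)$, where the keys $y_j$ are independent and uniform.

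Each agent also has an independent uniform secret $\chi^i\in[n]^J$. In phase $j$, each nonzero action of agent $i$ has a type, defined as follows.

- For $\mathrm{OPT}$, identify the $R=n^J$ resources with strings in $[n]^J$. A string has type $a$ if its first $j$ symbols agree with $\chi^i$. It has type $b$ if it first disagrees at position $j$, and type $u$ otherwise.
- For $\mathrm{OPT}_{\rm pol}$, identify the $R=Jn$ resources with $[J]\times[n]$. The pair $(j,\chi_j^i)$ has type $a$. The other pairs with first entry $j$ have type $b$, and the remaining pairs have type $u$.

For $\mathbf x\in[0,2]^{NR}$, let $a,b,u$ be the sums of its coordinates of each type, divided by $N$. Define

$$\gamma\big(\mathbf x,(j,y_j)\big)=\tfrac12\big[F(a,b,u)+\eta\,(a+b+u)\big],$$

and let $\gamma=0$ at all other contexts. By Lemma 6, this function is normalized, monotone and DR-submodular, and it is at most $1$ on $\mathcal X$.

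Set $\gamma^r=\gamma/R$ and $k^r\big((\mathbf x,z),(\mathbf x',z')\big)=\gamma(\mathbf x,z)\gamma(\mathbf x',z')$. Then $\|\gamma^r\|_{k^r}\le1$. The kernel has rank one, so $g_t^r\le\frac12\log(1+t)$.

The benchmark can choose type $a$ for every agent in every phase. Its value is therefore at least $\frac T2(1-a_0+\eta)\ge T/2$.

*Curvatures.* Ignore the common factor $1/(2N)$ in all derivatives. The term $\eta(a+b+u)$ raises every initial slope by $\eta$ and leaves the drops unchanged. Since $a_0\le\kappa\eta$, Lemma 6 shows that every drop is at most $\kappa$ times the new initial slope. This is the worst-case condition in Def 2.

For the average condition, fix a coordinate. Let $\iota_j$ be the initial slope in $F$ of its type in phase $j$. In all phases but at most one, its drop is at most $c\iota_j+a_0$:

- For $\mathrm{OPT}$, the coordinate has type $b$ at most once, and $\nu\ge\nu_1(L)$.
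- For $\mathrm{OPT}_{\rm pol}$, it has type $u$ in all phases but one.

In the exceptional phase, the drop is at most $1$. The total drop is thus at most

$$c\sum_j\iota_j+Ja_0+1\le c\sum_j(\iota_j+\eta).$$

So $(c,\kappa)$ is a curvature bound for every choice of secrets and keys.

*Indistinguishability.* A kernel evaluation is determined by two values of $\gamma$. We may therefore assume that the algorithm makes at most $2Q$ evaluations of $\gamma$, including its plays.

Fix its random bits. Consider a reference run, stopped after $2Q$ evaluations, in which an evaluation made during phase $j$ at context $(j',y)$ is answered as follows.

- If $j'<j$, the answer is the true value.
- If $(j',y)=(j,y_j)$, the answer is $\frac12[H(a+b)+\eta(a+b+u)]$.
- Otherwise, the answer is $0$.

In phase $j$, the quantities $a+b$ and $u$ depend only on the first $j-1$ symbols of the secrets. So the reference run through phase $j$ is independent of $(\chi_j^i)_{i\in[N]}$ and of the later keys.

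A reference answer can be wrong in two ways. First, the evaluation may guess a later key, which has probability at most $2^{-N}$. Second, it may use the current context and have $a>a_0$, by claim 3 of Lemma 6.

To bound the second event, condition on the earlier symbols and on the reference run through phase $j$. Each agent's queried action then has type $a$ independently, with probability at most $1/n\le a_0/2$. By Hoeffding's inequality,

$$\Pr[a>a_0]\le e^{-Na_0^2/2}=e^{-c^2\eta^2N/8}.$$

For a given evaluation only one of the two errors is possible, and $2^{-N}\le e^{-c^2\eta^2N/8}$. By a union bound, all reference answers are correct with probability at least $1-2Qe^{-c^2\eta^2N/8}$.

On that event, the real run coincides with the reference run. By Lemma 5, every play then earns at most $(\alpha+\eta)/2$. The total is at most $\alpha+\eta$ times the benchmark. Averaging over the secrets and keys gives one fixed instance for which the same probability bound holds over the algorithm's random bits alone. $\square$
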